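# A Short Analysis of Local Search for General Max–Min Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general max–min fair allocation problem, $n$ indivisible resources are divided among $m$ players with non-negative additive utilities, so as to maximize the smallest utility that a player receives. Let $\hat c$ be the largest ratio between two positive utilities of the same resource. Ko, Chen, Cheng, Hon and Liao obtained an approximation ratio of $1+3\hat c+O(\delta\hat c^2)$ in polynomial time for every fixed $\delta\in(0,1)$. We give a short proof of their theorem, with the slightly better ratio $1+(3+\delta)\hat c$. A single recursive procedure replaces the layers of their local search. Its analysis needs no linear program, alternating paths or signature vectors, and it relies only on bipartite matching and the deficiency form of Hall's theorem.

**Keywords** Max–min allocation · Local search · Approximation algorithms

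## 1 Introduction

When indivisible goods have to be shared, a natural measure of fairness is the utility of the participant who fares worst. The *general max–min fair allocation problem* asks how large this quantity can be made.

We are given a set $P$ of $m$ players, a set $R$ of $n$ resources, and a rational utility $v_{p,r}\ge 0$ for every $p\in P$ and $r\in R$. Player $p$ *desires* $r$ if $v_{p,r}>0$. For $D\subseteq R$, write $v_p(D)=\sum_{r\in D}v_{p,r}$. An allocation gives the players disjoint sets $S_p\subseteq R$, and its value is $\min_p v_p(S_p)$. Resources left over can be handed out arbitrarily. We write OPT for the best value, and an $\alpha$-approximation algorithm returns an allocation of value at least $\mathrm{OPT}/\alpha$.

Our guarantee is expressed in terms of
$$\hat c=\max\{v_{p,r}/v_{q,r} : p,q\in P,\ r\in R,\ v_{q,r}>0\}.$$
The case $\hat c=1$ is known as the *restricted* problem.

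### 1.1 Prior Studies

No ratio below 2 is possible unless P = NP [5]. For arbitrary utilities, Chakrabarty et al. [7] achieved a ratio of $\tilde O(n^\eta)$ in polynomial time for every fixed $\eta>0$.

Much more is known about the restricted problem. Bansal and Sviridenko [4] introduced the configuration LP. Asadpour et al. [2] bounded its integrality gap by 4, using a local search derived from Haxell's theorem on hypergraph matchings [10]. Boehmer and Huang [6] recently lowered the bound to 3.4. Neither proof gives a polynomial-time algorithm. Annamalai et al. [1] made the local search polynomial, with a ratio of about 12.33. Cheng and Mao [8] and Davies et al. [9] then reached $4+\delta$.

Davies et al. simplified the argument by replacing alternating paths with a matroid, and theirs is the simplest earlier proof of the ratio $4+\delta$ that we know. It uses an LP relaxation, matroid exchange lemmas and a layered tree. Its running time is bounded by counting signature vectors with the Hardy–Ramanujan estimate for integer partitions. Bamas et al. [3] extended the search to polymatroids, where they obtained $4+\delta$ for two resource values and $8+\delta$ in general.

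Ko et al. [11] proposed to *over-estimate* each resource by its largest utility. When all utilities are positive, this reduces the problem directly to Woeginger's approximation scheme [13] and gives a ratio of $\hat c/(1-\epsilon)$. Their main theorem, which is our subject, allows zero utilities. Here a black-box reduction to the restricted problem gives $(4+\delta)\hat c$. By reworking the algorithm of [8] and its LP duality analysis, they obtained $1+3\hat c+O(\delta\hat c^2)$. Table 1 compares these results.

**Table 1** Polynomial-time results for fixed $\delta$

| Problem | Ratio | Organization of the search | Refs. |
|---|---|---|---|
| Restricted | $12.33$ | Layers, alternating paths | [1] |
| Restricted | $4+\delta$ | Layers, alternating paths | [8] |
| Restricted | $4+\delta$ | Layers, matroid exchanges | [9] |
| General | $1+3\hat c+O(\delta\hat c^2)$ | Layers, alternating paths | [11] |
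| General | $1+(3+\delta)\hat c$ | One recursive procedure | This paper |

### 1.2 Our Contribution

**Theorem 1** *For every fixed $\delta\in(0,1)$, the general max–min fair allocation problem has a deterministic $(1+(3+\delta)\hat c)$-approximation algorithm. Its running time is $m^{O(\delta^{-3}\log(2/\delta))}$ times a polynomial in the input size, and the exponents do not depend on $\hat c$.*

Since $\delta\hat c\le\delta\hat c^2$, this implies the main theorem of [11]. For $\hat c=1$ it gives the ratio $4+\delta$ of [8, 9].

The simplification comes from the choice of induction hypothesis. We measure a partial solution by its *deficiency*, the number of players who remain unserved after the large resources are matched optimally. Roughly, we prove that a deficiency of at most $d$ can be brought down to $(1-\varepsilon)d$ while avoiding any given set of unused resources of weight about $3d$. Setting aside one blocking edge raises the deficiency by at most 1 and forbids about 3 more units of weight, so the statement applies to its own subproblems. One subtraction then shows that the number of blocking edges falls geometrically, and one geometric series bounds the running time. We never have to trace an improvement back to a particular player or layer.

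Several ingredients are borrowed.

- Addable and blocking edges come from [2, 10], and over-estimation comes from [11].
- Oversized addable edges, and progress by a constant fraction at a time, come from [1].
- The *limited blocking* rule in our Build phase is due to Cheng and Mao [8], as is the counting argument in Lemma 4.
- Our deficiency is the corank function of the matroid used by Davies et al. [9], and Lemma 3 is a variant of their expansion lemma.
- A recursive organization of this kind of search appears in Bamas et al. [3].

What we add is the specification of the recursive call and the analysis that it permits, in Lemmas 5 and 6. Everything we need from the list above is proved here.

Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 raises two questions.

## 2 The Algorithm

We may assume that $m\ge2$, that $\delta$ is rational, and that some utility is positive. Set
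$$\lambda=1/\hat c,\qquad \gamma=\delta/4,\qquad \varepsilon=\gamma^3/18 .$$
The outer loop is a binary search over guesses $T>0$ for OPT. Given a guess, scale the utilities so that
$$T=\lambda+3+4\gamma .$$
Then $T/\lambda=1+(3+\delta)\hat c$. The search described below either gives every player utility at least $\lambda$ or aborts, and it aborts only if $T>\mathrm{OPT}$.

### 2.1 Resources and Over-estimation

The *weight* of a resource is $w(r)=\max_p v_{p,r}$, and $w(D)=\sum_{r\in D}w(r)$. If $p$ desires every resource in $D$, then
$$\lambda\, w(D)\le v_p(D)\le w(D). \tag{1}$$
A resource is *fat* if its weight is at least 1, and *thin* otherwise. By (1), one fat resource is enough for any player who desires it.

### 2.2 Thin Edges and Robust Edges

**Definition 1** Let $s\in\{0,\gamma\}$. An *$s$-edge* is a pair $(p,D)$, where $D$ is a set of thin resources desired by $p$, such that $w(D)\le 2+s$ and
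$$v_p(D\setminus Y)\ge\lambda\quad\text{for every }Y\subseteq D\text{ with }w(Y)\le s .$$
We call $0$-edges *thin edges* and $\gamma$-edges *robust edges*.

**Lemma 1** *Let $D$ be a set of thin resources desired by $p$ with $v_p(D)\ge\lambda+s$. Then an $s$-edge $(p,D')$ with $D'\subseteq D$ can be found in polynomial time.*

*Proof* If $w(D)\le2+s$, take $D'=D$, since removing $Y$ costs $p$ at most $w(Y)$. Otherwise, delete resources one at a time until the weight is at most $2+s$. They are thin, so the remaining set $D'$ has weight more than $1+s$. If $w(Y)\le s$, then $w(D'\setminus Y)>1$, and (1) gives $v_p(D'\setminus Y)>\lambda$. ∎

For a set $\mathcal E$ of edges, $R(\mathcal E)$ is the set of resources that they use. An edge, or a set of edges, *meets* a set of resources if it uses one of them, and *avoids* that set otherwise. A *packing* is a set of thin edges with distinct players and disjoint resource sets.

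### 2.3 Deficiency

For $X\subseteq P$, take a maximum matching of the players in $P\setminus X$ to fat resources that they desire. The *deficiency* $f(X)$ is the number of players in $P\setminus X$ left unmatched. It is computable in polynomial time. The deficiency form of Hall's theorem [12] states that
$$f(X)=\max_{Y\subseteq P\setminus X}\bigl(|Y|-|N(Y)|\bigr),$$
where $N(Y)$ is the set of fat resources desired by some player in $Y$. We write $X+p$ for $X\cup\{p\}$.

**Lemma 2** *For $X\subseteq X'\subseteq P$ and $p\in P$,*
$$0\le f(X')-f(X'+p)\le f(X)-f(X+p)\le1 .$$

*Proof* The outer inequalities are immediate from the definition. The function $g(Y)=|Y|-|N(Y)|$ satisfies $g(Y\cup Y')+g(Y\cap Y')\ge g(Y)+g(Y')$. Let $Y$ attain $f(X+p)$ and let $Y'$ attain $f(X')$. Then $Y\cup Y'$ is disjoint from $X$, and $Y\cap Y'$ is disjoint from $X'+p$. Hence $f(X)+f(X'+p)\ge f(X+p)+f(X')$. ∎

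Inside $f$, an edge stands for its player. Our goal is a packing $\mathcal E$ with $f(\mathcal E)=0$, because all players outside it can then be given fat resources.

**Definition 2** A set of edges $\mathcal E'$ *dominates* $\mathcal E$ if $f(\mathcal E'\cup X)\le f(\mathcal E\cup X)$ for every $X\subseteq P$.

Domination is transitive, and it is preserved when the same edges are added to both sides.

Let $e$ be a thin edge that avoids the resources of a packing $\mathcal E$. To *offer* $e$ to $\mathcal E$ is to add it if this lowers $f(\mathcal E)$, and to discard it otherwise. The result is again a packing. By Lemma 2, a discarded edge would not have lowered $f(\mathcal E\cup X)$ for any $X$. So if offering the edges of a set $\mathcal B$ one by one turns $\mathcal E$ into $\mathcal E^+$, then
$$f(\mathcal E^+\cup X)=f(\mathcal E\cup\mathcal B\cup X)\quad\text{for every }X\subseteq P. \tag{2}$$

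### 2.4 The Local Search Step

The procedure $\mathrm{Improve}(\mathcal E,F,d)$ takes a packing $\mathcal E$, a set $F$ of forbidden resources, and a positive integer $d$. The input is *valid* if
$$\mathcal E\text{ avoids }F,\qquad f(\mathcal E)\le d,\qquad w(F)\le(3+\gamma)d .$$
The procedure is meant to return a packing that avoids $F$, dominates the input packing, and has deficiency at most $(1-\varepsilon)d$. It runs a Build phase once, followed by a Collapse phase.

#### 2.4.1 Build Phase

This phase leaves $\mathcal E$ unchanged and collects a set $\mathcal A$ of robust edges that we would like to add. Start with $\mathcal A=\emptyset$. While $f(\mathcal E\cup\mathcal A)>(1-2\varepsilon)d$, do the following.

- Call an edge $(q,D)\in\mathcal E$ *heavy* if $w(D\cap R(\mathcal A))>\gamma^2$. Let $\mathcal H$ be the set of heavy edges, and let $Z=F\cup R(\mathcal A)\cup R(\mathcal H)$.
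- Look for a player $p$ such that $f(\mathcal E\cup\mathcal A\cup\{p\})<f(\mathcal E\cup\mathcal A)$ and the thin resources outside $Z$ have total utility at least $\lambda+\gamma$ for $p$.
- If there is no such player, abort the whole search for this guess. Otherwise, use Lemma 1 to add to $\mathcal A$ a robust edge for $p$ that avoids $Z$.

The edges of $\mathcal A$ avoid $F$ and have pairwise disjoint resource sets.

#### 2.4.2 Collapse Phase

Repeat the following steps.

1. While some $(p,D)\in\mathcal A$ has $v_p(D\setminus R(\mathcal E))\ge\lambda$, delete it from $\mathcal A$ and offer to $\mathcal E$ a thin edge $(p,D')$ with $D'\subseteq D\setminus R(\mathcal E)$, found by Lemma 1.
2. If $f(\mathcal E)\le(1-\varepsilon)d$, return $\mathcal E$.
3. Let $\mathcal B$ be the set of *blocking edges*, that is, the edges of $\mathcal E$ that meet $R(\mathcal A)$. Set
$$\mathcal E:=\mathrm{Improve}\bigl(\mathcal E\setminus\mathcal B,\ \ F\cup R(\mathcal A)\cup R(\mathcal B),\ \ d+|\mathcal B|\bigr).$$
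4. Offer the edges of $\mathcal B$ to $\mathcal E$ one by one.

## 3 Analysis

We first show that a feasible guess is never rejected. This is the only place where the optimum is used.

**Lemma 3** *If $T\le\mathrm{OPT}$, the Build phase of a call with valid input does not abort.*

*Proof* Fix an allocation $\{S_p\}$ of value at least $T$ in which players hold only resources that they desire. Let $Q$ be the set of players who hold no fat resource. Then $f(Q)=0$.

Consider an iteration of the phase, and let $X$ be the set of players of $\mathcal E\cup\mathcal A$, so that $f(X)>(1-2\varepsilon)d$. Adding the players of $Q$ to $X$ one at a time brings the deficiency to 0, so $f(X)$ of these additions lower it. By Lemma 2, each of the corresponding $f(X)$ players $p$ satisfies $f(X+p)<f(X)$.

Every earlier iteration lowered $f(\mathcal E\cup\mathcal A)$ by one, starting from at most $d$. Hence $|\mathcal A|<2\varepsilon d$ and $w(R(\mathcal A))<6\varepsilon d$. A heavy edge has weight at most 2, of which more than $\gamma^2$ lies in $R(\mathcal A)$. Thus $w(R(\mathcal H))\le 2w(R(\mathcal A))/\gamma^2$, and
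$$w(Z)\le(3+\gamma)d+\Bigl(1+\frac{2}{\gamma^2}\Bigr)6\varepsilon d\le(3+\gamma)d+\frac{18\varepsilon d}{\gamma^2}=(3+2\gamma)d .$$
The sets $S_p$ are disjoint, so one of the $f(X)$ players found above has
$$w(S_p\cap Z)\le\frac{w(Z)}{f(X)}\le\frac{3+2\gamma}{1-2\varepsilon}\le3+3\gamma ,$$
where the last step uses $12\varepsilon\le\gamma$. The set $S_p\setminus Z$ consists of thin resources, and its utility for $p$ is at least $T-3-3\gamma=\lambda+\gamma$. So the iteration finds a player. ∎

The next lemma charges the newly forbidden resources to the blocking edges.

**Lemma 4** *Let $\mathcal A$ be a subset of the edges created in the Build phase of a call, and let $\mathcal B$ be a subset of its input packing. Suppose that $v_p(D\setminus R(\mathcal B))<\lambda$ for every $(p,D)\in\mathcal A$. Then*
$$|\mathcal A|\le(1+\gamma)|\mathcal B|\qquad\text{and}\qquad w\bigl(R(\mathcal A)\cup R(\mathcal B)\bigr)\le(3+\gamma)|\mathcal B| .$$

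*Proof* For each $b\in\mathcal B$, mark the most recently created edge of $\mathcal A$ that shares a resource with $b$, if there is one. The edge $b$ was not heavy just before that edge was created. Therefore the unmarked edges of $\mathcal A$ together use at most $\gamma^2$ of the weight of $b$, and so at most $\gamma^2|\mathcal B|$ of the weight of $R(\mathcal B)$.

On the other hand, every $(p,D)\in\mathcal A$ is robust, so the hypothesis forces $w(D\cap R(\mathcal B))>\gamma$. These sets $D$ are disjoint, so at most $\gamma|\mathcal B|$ edges are unmarked. At most $|\mathcal B|$ edges are marked, which proves the first bound.

By (1), the hypothesis also gives $w(D\setminus R(\mathcal B))<1$ for every $(p,D)\in\mathcal A$. Hence $w(R(\mathcal A)\cup R(\mathcal B))\le|\mathcal A|+2|\mathcal B|\le(3+\gamma)|\mathcal B|$. ∎

We can now verify the specification of the procedure. Lemmas 5 and 6 hold whether or not $T\le\mathrm{OPT}$.

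**Lemma 5** *Consider a call $\mathrm{Improve}(\mathcal E_0,F,d)$ with valid input.*

*(i) Unless the search aborts, the call returns a packing that avoids $F$, dominates $\mathcal E_0$, and has deficiency at most $(1-\varepsilon)d$.*

*(ii) The calls that it makes in step 3 have valid inputs, and there are none if $d\ge2m$. The successive values $\beta_1,\beta_2,\dots$ of $|\mathcal B|$ in these calls satisfy $\beta_j>\varepsilon d/2$ and $\beta_{j+1}<(1-\varepsilon)\beta_j$.*

*Proof* We use downward induction on $d$. If $d\ge2m$, then $f(\mathcal E_0)\le m\le(1-2\varepsilon)d$, so $\mathcal A$ stays empty and step 2 returns $\mathcal E_0$.

Let $d<2m$. We show that the following invariants hold whenever step 1 starts or ends.

- (a) $\mathcal E$ is a packing that avoids $F$ and dominates $\mathcal E_0$.
- (b) $f(\mathcal E\cup\mathcal A)\le(1-2\varepsilon)d$.
- (c) Every edge of $\mathcal E$ that meets $R(\mathcal A)$ belongs to $\mathcal E_0$.

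They hold at the end of the Build phase. In step 1, the offered edge avoids $F$ and the resources of all edges that remain in $\mathcal A$, and by (2) the value $f(\mathcal E\cup\mathcal A)$ does not change. So step 1 preserves the invariants.

*The recursive call is valid.* On reaching step 3 we have $f(\mathcal E)>(1-\varepsilon)d$. By (b) and Lemma 2,
$$|\mathcal A|\ge f(\mathcal E)-f(\mathcal E\cup\mathcal A)>\varepsilon d .$$
By (c), $\mathcal B\subseteq\mathcal E_0$. Since step 1 has ended, every $(p,D)\in\mathcal A$ has $v_p(D\setminus R(\mathcal B))=v_p(D\setminus R(\mathcal E))<\lambda$. Lemma 4 therefore gives $|\mathcal B|>\varepsilon d/2$ and
$$w\bigl(F\cup R(\mathcal A)\cup R(\mathcal B)\bigr)\le(3+\gamma)(d+|\mathcal B|).$$
The packing $\mathcal E\setminus\mathcal B$ avoids this set of resources. By (a), $f(\mathcal E\setminus\mathcal B)\le f(\mathcal E)+|\mathcal B|\le d+|\mathcal B|$. So the input is valid, and $d+|\mathcal B|>d$. By induction, unless the search aborts, the call returns a packing $\mathcal E'$ as in (i).

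*The invariants are restored.* The packing $\mathcal E'$ avoids $R(\mathcal B)$, so the offers in step 4 are legal. By (2), the resulting packing dominates $\mathcal E'\cup\mathcal B$. This in turn dominates $(\mathcal E\setminus\mathcal B)\cup\mathcal B$, the packing held before step 3. As $\mathcal E'$ and $\mathcal B$ both avoid $F$, we obtain (a) and (b). Invariant (c) holds because $\mathcal E'$ avoids $R(\mathcal A)$ and $\mathcal B\subseteq\mathcal E_0$.

*The number of blocking edges falls.* Suppose that step 3 is reached again, now with blocking edges $\mathcal B'$. Neither $\mathcal E'$ nor the edges just added in step 1 meet $R(\mathcal A)$. So every edge of $\mathcal B'$ was accepted in step 4, where it lowered the deficiency by one. The deficiency was at most $(1-\varepsilon)(d+|\mathcal B|)$ before step 4, and it still exceeds $(1-\varepsilon)d$. Therefore
$$|\mathcal B'|<(1-\varepsilon)(d+|\mathcal B|)-(1-\varepsilon)d=(1-\varepsilon)|\mathcal B| .$$
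This completes the proof of (ii) and shows that the loop ends. Part (i) follows from (a) and the test in step 2. ∎

Let $k$ be the least integer with $(1+\varepsilon/2)^{k-1}\ge4/\varepsilon^2$. Then $k=O(\delta^{-3}\log(2/\delta))$.

**Lemma 6** *The recursion tree of a call with valid input and $d\le m$ contains at most $2(3m)^k$ calls.*

*Proof* Give each call the potential $d^{-k}$, where $d$ is its third argument. Summing the geometric series in Lemma 5(ii) from its last term gives $\sum_j d/\beta_j\le2/\varepsilon^2$. So the total potential of the children of a call, divided by the potential of that call, is
$$\sum_j\Bigl(\frac d{d+\beta_j}\Bigr)^k\le\Bigl(1+\frac\varepsilon2\Bigr)^{1-k}\sum_j\frac d{\beta_j}\le\frac12 .$$
The root has potential at most 1, so the whole tree has potential at most 2. Only calls with $d<2m$ have children, and $|\mathcal B|\le m$. Thus every call has $d\le3m$ and potential at least $(3m)^{-k}$. ∎

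*Proof of Theorem 1* For a guess $T$, start with $\mathcal E=\emptyset$ and repeat $\mathcal E:=\mathrm{Improve}(\mathcal E,\emptyset,f(\mathcal E))$ as long as $f(\mathcal E)>0$. These inputs are valid, and by Lemma 5 each repetition lowers the deficiency. So after at most $m$ repetitions, either the search has aborted or $f(\mathcal E)=0$. In the first case $T>\mathrm{OPT}$, by Lemmas 3 and 5. In the second case, the edges of $\mathcal E$ and a matching of the other players to fat resources form an allocation of value at least $\lambda=T/(1+(3+\delta)\hat c)$.

A call has at most $m$ iterations in its Build phase and at most $m+1$ in its Collapse phase, so its own work is polynomial in the input size. By Lemma 6, a guess requires $m^{O(k)}$ calls.

Finally, multiply the original utilities by a common denominator, so that OPT is an integer between 0 and $w(R)$. Regard the guess 0 as successful and the guess $w(R)+1$ as aborted. With polynomially many guesses, binary search finds an integer $T$ that succeeds while $T+1$ aborts. Then $\mathrm{OPT}\le T$, so the allocation found for $T$ has the required value. ∎

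**Remark** As in [8, 11], the search also succeeds whenever the configuration LP is feasible for $T$. Feasibility means that each player has a distribution over sets of desired resources of utility at least $T$, and that each resource is used with total probability at most 1. In the proof of Lemma 3, let $Y$ be an inclusion-minimal set attaining $f(X)$. By the inequality for $g$ in Lemma 2, every set attaining $f(X)$ contains $Y$, so $f(X+p)<f(X)$ for all $p\in Y$. The players of $Y$ put total probability at least $|Y|-|N(Y)|=f(X)$ on sets without fat resources. One such set $S$ therefore has $w(S\cap Z)\le w(Z)/f(X)$, and the rest of the proof is unchanged.

## 4 Conclusion

For every fixed $\delta\in(0,1)$, we obtained a polynomial-time $(1+(3+\delta)\hat c)$-approximation from one recursive procedure, whose specification involves only a deficiency and the weight of a forbidden set. The terms of the ratio are visible in the proof. In units of $\lambda$, the player being served needs 1, a blocking edge occupies $2\hat c$, and the unblocked part of a waiting edge occupies $\hat c$.

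Two questions remain. Can the running time be made polynomial in $1/\delta$? And can a recursion of this kind achieve a ratio below 4 for $\hat c=1$, where the integrality gap is already known to be at most 3.4 [6]?
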